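# A Sharp Threshold for Sampled Security in the Hide-and-Seek Game

Claude

*Autonomous unpublished manuscript*

**Abstract—** The sampled saddle-point algorithm lets each player of a large zero-sum game solve a random subgame. In the hide-and-seek game on $N$ points, the bound of Bopardikar et al. asks the hider to sample about $Nn_2/\delta$ routes to be secure, with confidence $1-\delta$, against a seeker who samples $n_2$ routes. We determine how far this number can be lowered as $N\to\infty$, when routes are sampled uniformly, both players use all hiding places, and $(\ln N)^2\ll n_2\ll N$. The points are assumed to be bounded and to have a limiting distribution other than a point mass. The probability that the hider's sampled security value is violated then drops from one to zero at $\alpha_*N$ routes. The constant $\alpha_*\in(0,2)$ is explicit and depends only on the limiting distribution. For uniform points in a square, we also show that approximating the true value within a constant factor requires $N!/e^{O(N)}$ sampled routes.

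## I. INTRODUCTION

A treasure is hidden at one of $N$ points in the plane, and a seeker visits the points until she finds it. The hider wants her to travel as far as possible. This zero-sum game has $N$ rows and $N!$ columns. Bopardikar, Borri, Hespanha, Prandini and Di Benedetto [1] use it to illustrate their *sampled saddle-point* (SSP) algorithm, in which each player draws some routes at random and solves the resulting subgame.

The outcome may be worse for the hider than the value of his subgame. According to [1], he can keep the probability of such a surprise below $\delta$ by drawing about $N/\delta$ routes for every route that the seeker draws. The experiments in [1] suggest that much smaller samples cost him little. We ask how many routes he really needs if no violation of his value is tolerated.

### Related Work

The guarantees of [1], extended in [2] to mismatched sampling distributions, come from the scenario approach [3]. Scenario bounds control the probability that one fresh constraint is violated, and they are sharp over broad classes of problems [4], [5]. They protect the hider against each of the seeker's routes separately. Remark V.5 shows that no argument of this kind can reach our threshold.

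Cover [6] proved that, for independent continuous symmetric payoffs, the value of a large game changes sign when the matrix is square. Recent results on random games include [7], [8]. Our payoffs are dependent partial sums along a route, and this dependence enters the threshold.

We borrow Cover's idea of counting cells under random sign changes. We combine it with the statistical dimension of a cone [9] and the universality theorem of Oymak and Tropp [10]. Our treatment of the seeker adapts known estimates for random polytopes [11], [12] and random linear programs [13], [14].

### Contributions

First, under the assumptions of Section II and for $(\ln N)^2\ll n_2\ll N$, we prove that $(\alpha_*+o(1))N$ routes are necessary and sufficient at every fixed confidence level. On this game, the bound of [1] can therefore be divided by a factor asymptotic to $n_2/(\alpha_*\delta)$, and by no more. For uniform points in a square, numerical evaluation gives $\alpha_*\approx1.09$.

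Second, for uniform points in a square, we show that an accurate sampled value needs far more routes than a secure one.

### Organization

Section II formulates the problem and Section III states the threshold. Section IV approximates the payoffs by a model built from independent variables. Section V analyzes the sampled policies and completes the proof. Section VI treats accuracy.

## II. SAMPLED SADDLE-POINT ALGORITHM

Let $p_1,\dots,p_N\in\mathbb R^2$ be the hiding places and $p_0$ the seeker's starting point. A route is a permutation $\pi$ of $\{1,\dots,N\}$, with $\pi(0):=0$. The distance traveled up to its $k$th point is
$$L_{\pi(k)}=\sum_{r=1}^k\|p_{\pi(r)}-p_{\pi(r-1)}\|.$$
The hider $\mathrm P_1$ maximizes this distance and the seeker $\mathrm P_2$ minimizes it. (In [1], the payoffs carry a minus sign.)

With $d_N:=N^{-2}\sum_{i,k=1}^N\|p_i-p_k\|$, we represent a route by the column $a\in\mathbb R^N$ with entries
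$$a_i:=\sqrt{12}\left(\frac{L_i}{Nd_N}-\frac12\right).$$
This normalization changes neither the optimal policies nor comparisons between payoffs. Let $\mathcal S_k$ be the probability simplex in $\mathbb R^k$. For an $N\times n$ matrix $A$, write
$$V(A):=\max_{y\in\mathcal S_N}\min_{z\in\mathcal S_n}y'Az.$$

As in [1, Section V], both players keep all $N$ rows. The algorithm is as follows.

1. Player $\mathrm P_k$ samples $n_k$ routes and forms the $N\times n_k$ matrix $A_k$.
2. $\mathrm P_1$ computes a security policy $y^*$ for $A_1$, and $\mathrm P_2$ computes a security policy $z^*$ for $A_2$.
3. They play these policies, with outcome $y^{*\prime}A_2z^*$.

The *surprise probability* is
$$\delta_N(n_1,n_2):=\mathbb P\big(y^{*\prime}A_2z^*<V(A_1)\big).$$
In the terminology of [1], the algorithm is $0$-secure for $\mathrm P_1$ with confidence $1-\delta$ when $\delta_N\le\delta$. The sample size prescribed by [1, Theorem III.1] is
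$$n_1=\left\lceil\frac{N+1}{\delta}-1\right\rceil n_2.\tag{1}$$

**Assumption II.1 (Points)** The points are deterministic, may depend on $N$, and lie in a fixed compact set. The empirical distribution of $p_1,\dots,p_N$ converges weakly to a distribution $\mu$ that is not a point mass.

Independent uniform points in a square satisfy this assumption almost surely.

**Assumption II.2 (Sampling)** All routes are independent and uniform. Ties among security policies may be broken by any rule based on the player's own sample.

All limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $x_\pm:=\max\{\pm x,0\}$. A bar denotes the average of a vector's entries. We use $O_P$ and $o_P$ in the usual sense. In particular, $X_N=O_P(1)$ exactly when $|X_N|\le\omega_N$ w.h.p. for every sequence $\omega_N\to\infty$.

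## III. A SHARP A-PRIORI THRESHOLD

The geometry enters through the quantities
$$m(p):=\int\|p-q\|\,d\mu(q),\qquad d:=\int m\,d\mu,\qquad \rho(p):=\frac{2m(p)}d-1,$$
$$h(p,q):=\|p-q\|-m(p)-m(q)+d,\qquad \zeta:=\iint h^2\,d\mu\,d\mu,\qquad \tau:=\frac{2\sqrt\zeta}{d}.$$
We have $\int\rho\,d\mu=1$, and $\rho\ge0$ by the triangle inequality. Also $\tau>0$, because $h$ is continuous and $2h(p,q)-h(p,p)-h(q,q)=2\|p-q\|$.

Let $Z$ be standard normal and let $\rho=\rho(p)$, with $p\sim\mu$ independent of $Z$. Consider the equations
$$\lambda=\mathbb E(\lambda-t\rho-Z)_+,\qquad \tau^2t=\mathbb E\big[\rho\,(\lambda-t\rho-Z)_+\big].\tag{2}$$
They have exactly one solution with $t>0$. Indeed, for fixed $t>0$, the function $\mathbb E(\lambda-t\rho-Z)_+-\lambda$ decreases strictly in $\lambda$ from $+\infty$ to $-t$. Its zero $\lambda(t)$ is continuous and nonincreasing in $t$. The right side of the second equation is then positive, continuous and nonincreasing in $t$, so it meets $\tau^2t$ once. Using this solution, define
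$$\alpha_*:=2\,\mathbb P(Z+t\rho>\lambda)\in(0,2).$$

**Theorem III.1 (Sharp threshold)** *Suppose that Assumptions II.1 and II.2 hold, that $n_2/(\ln N)^2\to\infty$, and that $n_2/N\to0$.*

1. *If $\limsup n_1/N<\alpha_*$, then $\delta_N(n_1,n_2)\to1$.*
2. *If $\liminf n_1/N>\alpha_*$, then $\delta_N(n_1,n_2)\to0$.*

Thus the factors $n_2$ and $1/\delta$ in (1) can both be removed, while the factor $N$ cannot. By Markov's inequality, the conditional surprise probability given the hider's sample has the same limits in probability. The threshold therefore also applies to the policy-specific notion of security in [1].

**Remark III.2 (The square)** For the uniform distribution on a square, a coarse quadrature gives $\tau\approx0.83$, $t\approx0.47$, $\lambda\approx0.35$ and $\alpha_*\approx1.09$. These decimals are not certified and are not used in the proofs.

The theorem follows from two estimates, both proved in Section V under Assumptions II.1 and II.2.

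**Proposition III.3 (The hider's value)** *In case 1 of the theorem, $V(A_1)>0$ w.h.p. In case 2, $V(A_1)<0$ w.h.p. In both cases, $\|y^*\|/|V(A_1)|=O_P(1)$.*

**Proposition III.4 (The outcome)** *Let $n_2$ be as in the theorem. If $y\in\mathcal S_N$ is independent of $A_2$, then $y'A_2z^*/\|y\|=o_P(1)$.*

*Proof of Theorem III.1:* Taking $y=y^*$, the propositions give $y^{*\prime}A_2z^*/|V(A_1)|=o_P(1)$. Hence, w.h.p., the hider is surprised exactly when $V(A_1)>0$. Proposition III.3 determines this sign. ∎

## IV. THE PAYOFFS OF A RANDOM ROUTE

Let $\rho_i$, $h_{ik}$ and $\zeta_N$ be the quantities of Section III computed for the empirical distribution. Put $\boldsymbol\rho:=(\rho_i)_{i\le N}$ and $g_i:=d_N(\rho_i-1)/2$. These quantities are uniformly bounded, and
$$\|p_i-p_k\|=d_N+g_i+g_k+h_{ik},\qquad \sum_ig_i=0,\qquad\sum_kh_{ik}=0.\tag{3}$$
This is the Hoeffding decomposition of the distance. Assumption II.1 gives $d_N\to d$, $\zeta_N\to\zeta$ and $\max_i|\rho_i-\rho(p_i)|\to0$.

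Let $U\in\mathbb R^N$ have independent entries uniform on $[-\sqrt3,\sqrt3]$, and let $\xi$ be an independent standard normal variable. Define the *model column*
$$\tilde a:=U+\left(\frac{\tau\xi}{\sqrt N}-\frac{\boldsymbol\rho'U}{N}\right)\mathbf 1.\tag{4}$$

**Lemma IV.1 (Coupling)** *The column $a$ of a uniform route can be coupled with $(U,\xi)$ so that:*

1. *$\max_i|\mathbb Ea_i|=O(1/N)$ and $\mathbb E\|a-U\|_\infty^4=O(N^{-2})$.*
2. *If $A$ and $\tilde A$ are formed from $n=O(N)$ independent copies of $(a,\tilde a)$, then $\|A-\tilde A\|=o_P(\sqrt N)$.*

*Proof:* Let $\sigma$ be the permutation that sorts $U$ increasingly. Cut the positions into consecutive blocks of length $B:=\lceil\ln N\rceil$, the last possibly shorter. Shuffle $\sigma$ uniformly and independently within each block. The resulting route $\pi$ is uniform.

*Step 1: A second-moment formula.* Let $c_{rl}$ be deterministic coefficients on pairs of positions $r<l$. Suppose that the pairs containing any one position have total absolute weight $O(1)$. Then
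$$\mathbb E\Big(\sum_{r<l}c_{rl}h_{\pi(r)\pi(l)}\Big)^2=\zeta_N\sum_{r<l}c_{rl}^2+O(1).\tag{5}$$
To see this, expand the square and use the zero row sums in (3). A product of two $h$-terms has mean $\zeta_N+O(1/N)$ if the pairs coincide, and mean $O(1/N)$ if they share one position.

If the pairs are disjoint, the mean is $O(N^{-2})$. Indeed, the sum of $h$ over ordered pairs of distinct points avoiding two given points is $-\sum_ih_{ii}+O(1)$, and a single $h$-term has mean $O(1/N)$. The three types of product have total weights $O(N)$, $O(N)$ and $O(N^2)$, which proves (5).

*Step 2: Uniform approximation.* Write $h_r:=h_{\pi(r-1)\pi(r)}$ for $r\ge2$ and $h_1:=0$. Set
$$D_k:=k-N\Big(\frac{U_{\sigma(k)}}{\sqrt{12}}+\frac12\Big),\qquad W_k:=D_k+\frac1{d_N}\sum_{r\le k}(2g_{\pi(r)}+h_r).$$
By (3),
$$L_{\pi(k)}=kd_N+\sum_{r\le k}(2g_{\pi(r)}+h_r)+O(1).\tag{6}$$
Shuffling moves each point by at most $B$ positions, so $e:=a-U$ satisfies
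$$e_{\sigma(k)}=\frac{\sqrt{12}}N\big(W_k+O(B)\big).\tag{7}$$
We claim that
$$\mathbb E\max_k|W_k|^4=O(N^2),\qquad\mathbb E(W_k-W_l)^2=O(|k-l|).\tag{8}$$

For $D_k$, these bounds follow from the Dvoretzky–Kiefer–Wolfowitz inequality and the Beta distribution of differences of uniform order statistics. For the partial sums, the second bound follows from (5) and the variance formula for sampling without replacement.

For the first bound, reveal $\pi$ in order and take the Doob decomposition of the partial sums. The martingale has bounded increments, so its maximum has $L^4$ norm $O(\sqrt N)$. For $r\ge2$, the $r$th predictable increment is an average of $2g_k+h_{\pi(r-1)k}$ over the unvisited points $k$. Given $\pi(r-1)$, these points form a uniform subset of size $N-r+1$ of the other points. By (3) and Hoeffding's inequality for sampling without replacement, the increment has $L^4$ norm $O((N-r+1)^{-1/2})$. These norms sum to $O(\sqrt N)$, proving (8).

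Equations (7) and (8) give the fourth-moment bound in statement 1. Given the position of $i$, each edge avoiding $p_0$ and $p_i$ has mean length $d_N+O(1/N)$. Hence $\mathbb EL_i=Nd_N/2+O(1)$, which completes statement 1.

*Step 3: The centered error.* Let $R:=e-\bar e\mathbf1$, and let $v$ be an independent copy of $R$. Then $v'\mathbf1=0$ and $\mathbb E\|v\|^4=O(1)$. We show that $v'R=v'e=o_P(1)$.

Cut the positions into intervals of length $\lceil N^{3/4}\rceil$. In (7), drop the $O(B)$ term and replace $W_k$ by its value at the start of the interval containing $k$. By (8), this changes $e$ by $o_P(1)$ in Euclidean norm.

Given $v$, the sum of $v_{\sigma(k)}$ over any interval has second moment at most $\|v\|^2$. There are $O(N^{1/4})$ intervals. The inner product of $v$ with the modified vector is therefore $O_P(N^{-1/2}N^{1/4})=o_P(1)$.

Since $\mathbb E(v'R)^4=O(1)$, it follows that $\mathbb E(v'R)^2\to0$. For $n=O(N)$ independent copies,
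$$\mathbb E\big\|[R_1\ \cdots\ R_n]\big\|^4\le\sum_{j,k}\mathbb E(R_j'R_k)^2=o(N^2).\tag{9}$$

*Step 4: The mean error.* Put $w_r:=(N-r+1)/N$ and $\Xi:=\sum_rw_rh_r$. Averaging (6) gives
$$\bar a=\frac{\sqrt{12}}{Nd_N}\Big(2\sum_rw_rg_{\pi(r)}+\Xi\Big)+O(1/N).$$
Because $\sum_i g_i=0$,
$$\sum_rw_rg_{\pi(r)}=-\frac{g'U}{\sqrt{12}}-\frac1N\sum_kD_kg_{\sigma(k)}+O(B).$$
The permutation $\sigma$ is independent of $(D_k)$, so the middle term has second moment $O(N^{-2}\sum_k\mathbb ED_k^2)=O(1)$. Consequently,
$$\bar e=-\frac{\boldsymbol\rho'U}N+\frac{\sqrt{12}}{Nd_N}\,\Xi+o_{L^2}(N^{-1/2}).\tag{10}$$

By (5), $\mathbb E\Xi^2\sim N\zeta/3$. Remove from $\Xi$ the edges between blocks, and then subtract the conditional mean given $U$. This mean is a sum as in (5), in which a block of length $b$ contributes $O(b^2)$ coefficients of size $O(1/b)$. Both corrections therefore have second moment $O(N/B)$.

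Given $U$, what remains is a sum of independent centered block variables, each of size $O(B)$. Its conditional variance has expectation asymptotic to $N\zeta/3$. This conditional variance is a sum of terms of size $O(B^2)$, each determined by the set of points in one block. The sets of two blocks are within total variation distance $O(B^2/N)$ of being independent. The variance of the sum is thus $O(NB^4)=o(N^2)$.

By the Berry–Esseen theorem, the conditional distribution function of $\Xi/\sqrt{N\zeta/3}$ given $U$ converges to the standard normal one, uniformly and in probability. The randomized conditional quantile transform gives a standard normal $\xi$, independent of $U$, such that
$$\Xi/\sqrt{N\zeta/3}-\xi\to0$$
in probability. Convergence of the second moments upgrades this to $L^2$.

By (10), $a-\tilde a=R+\gamma\mathbf1$ with $\mathbb E\gamma^2=o(1/N)$. Over $O(N)$ columns, the second term has operator norm $o_P(\sqrt N)$. Together with (9), this proves statement 2. ∎

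## V. SAMPLED POLICIES AND VALUES

Call a random $N\times n$ matrix *regular* if it equals $\mathbf U+F$, where $\mathbf U$ has independent entries uniform on $[-\sqrt3,\sqrt3]$ and the variables
$$\chi_j:=\sqrt N\max_i|F_{ij}|$$
have uniformly bounded fourth moments. The matrix $F$ may depend on $\mathbf U$. Both matrices in Lemma IV.1 are regular. We will use that each entry $u$ of $\mathbf U$ satisfies $\mathbb Ee^{cu}\le e^{c^2/2}$ for all real $c$.

**Lemma V.1 (Concentrated policies are poor)** *Let $A$ be regular and $0<s=o(N)$.*

1. *If $s\ln(eN/s)=o(n)$, then w.h.p. every $y\in\mathcal S_N$ with $\|y\|^2\ge1/s$ satisfies $\min_j(y'A)_j\le-\|y\|/5$.*
2. *If $n\asymp N$, then w.h.p. every $z\in\mathcal S_n$ with $\|z\|^2\ge1/s$ satisfies $\max_i(Az)_i\ge\|z\|/5$.*
3. *If $n\asymp N$, then $|V(A)|$ and the norms of all security policies are $O_P(N^{-1/2})$.*

*Proof:* The first two statements are vacuous for $s<1$, so let $s\ge1$. We use a standard empirical-process estimate (cf. [15]). Let $T:=\{x:\|x\|\le1,\ \|x\|_1\le\sqrt s\}$. For any vector $v$, $\sup_{x\in T}|x'v|$ is at most twice the norm of the $\lceil s\rceil$ entries of $v$ that are largest in magnitude. Symmetrization, contraction and the sub-Gaussian bound therefore give
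$$\mathbb E\sup_{x\in T}\Big|\frac1n\sum_j(x'U_j)_--\mathbb E(x'U_1)_-\Big|=O\left(\sqrt{\frac{s\ln(eN/s)}n}\right),$$
where $U_j$ is the $j$th column of $\mathbf U$.

For a unit vector $x$, the variable $x'U_1$ is symmetric, with variance one and fourth moment at most three. Hölder's inequality gives $\mathbb E(x'U_1)_-\ge1/(2\sqrt3)>1/4$. Thus w.h.p. all $y$ in statement 1 satisfy $n^{-1}\sum_j(y'U_j)_-\ge\|y\|/4$. Adding $F$ changes this average by at most $\bar\chi/\sqrt N=o_P(1)\|y\|$. This proves statement 1.

For statement 2, apply the same argument to $-\mathbf U'$ and use
$$\|Fz\|_\infty\le N^{-1/2}\Big(\sum_jz_j\chi_j^2\Big)^{1/2}\le N^{-1/2}\|z\|^{1/2}\Big(\sum_j\chi_j^4\Big)^{1/4}=o_P(1)\|z\|.$$

For statement 3, second moments show that $\|A\mathbf1/n\|$ and $\|A'\mathbf1/N\|$ are $O_P(1)$. Testing a saddle point $(y,z)$ against uniform policies gives
$$-O_P(1)\|z\|\le V(A)\le O_P(1)\|y\|.\tag{11}$$
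Let $\omega\to\infty$ and $s=N/\omega^2$. The following holds w.h.p. If $\|y\|\ge\omega^2/\sqrt N$, statement 1 gives $V(A)\le-\omega^2/(5\sqrt N)$. Then (11) forces $\|z\|\ge\omega/\sqrt N$, and statement 2 gives $V(A)>0$, a contradiction. The argument for $z$ is symmetric, and (11) then bounds the value. ∎

**Lemma V.2 (Few routes)** *Let $A$ be regular, $n=o(N)$ and $\ell:=\ln(N/n)$. For every $\varepsilon\in(0,1)$ there is $\theta>0$ such that, w.h.p.,*
$$\max_i(Az)_i\ge q'z\quad\text{whenever } z\in\mathcal S_n,\ \|q\|\le(1-\varepsilon)\sqrt{2\ell},\ \|q\|_\infty\le\theta,\tag{12}$$
*and*
$$\min\{\theta,(1-\varepsilon)\sqrt{2\ell/n}\}\le V(A)\le(1+\varepsilon)\sqrt{2\ell/n}.\tag{13}$$
*Moreover, the hider's security policies have norm $O_P(\min\{1,\sqrt{\ell/n}\})$.*

*Proof:* Take $q$ as in (12), with $\theta<1/\sqrt3$. Tilt the distribution of a row of $\mathbf U$ by the density $\Lambda(u):=\prod_j(1+q_ju_j)$. The tilted distribution is log-concave with mean $q$. It therefore gives mass at least $1/e$ to every closed half-space $H$ containing $q$ [16].

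For small $\theta$, Taylor's theorem gives
$$\mathbb E\Lambda^{1+\varepsilon}\le\exp\big(\varepsilon(1+\varepsilon)^2\|q\|^2/2\big).$$
By Hölder's inequality, the untilted probability of $H$ is at least
$$\beta:=e^{-(1+\varepsilon)/\varepsilon}\,e^{-(1-\varepsilon^2)^2\ell}.$$
The probability that $N$ independent points in $\mathbb R^n$ miss some half-space of mass at least $\beta$ is at most $2(2eN/(n+1))^{n+1}2^{-\beta N/2}$ [17]. This tends to zero because $\beta N/(n\ell)\to\infty$. Hence (12) holds for $\mathbf U$.

Taking $q=\theta z/\|z\|$ shows that $\max_i(\mathbf Uz)_i\ge\theta\|z\|$. Also,
$$\|Fz\|_\infty\le\|z\|\,\|\chi\|/\sqrt N=o_P(1)\|z\|.$$
Thus $\max_i(Az)_i\ge(1-o_P(1))\max_i(\mathbf Uz)_i$, uniformly in $z$. Starting from $\varepsilon/2$ and then halving $\theta$ proves (12) for $A$. A constant vector $q$ gives the lower bound in (13).

Next, let $\omega\to\infty$ and $s=n/(\omega^2\ell)$. Then $s\ln(eN/s)=o(n)$. Since $V(A)>0$, Lemma V.1 shows that w.h.p. every security policy $y$ of the hider has $\|y\|\le\omega\sqrt{\ell/n}$. Together with $\|y\|\le1$, this proves the last assertion.

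Finally, put $b:=\sqrt{2\ell/n}$ and $r:=(\mathbf U\mathbf1/n-b\mathbf1)_+$. The sub-Gaussian tail bound gives
$$\mathbb E\|r\|^2\le Ne^{-\ell}\int_0^\infty2xe^{-nbx}\,dx=\frac1\ell.$$
Therefore
$$V(A)\le y'A\mathbf1/n\le b+\|y\|\,\|r\|+\bar\chi/\sqrt N=(1+o_P(1))\,b.\qquad∎$$

*Proof of Proposition III.4:* Write $n=n_2$ and $\eta:=A_2'y/\|y\|$. Given $y$, the entries of $\eta$ are independent and identically distributed. Since $\|y\|\ge N^{-1/2}$, Lemma IV.1 shows that they have mean $O(N^{-1/2})$ and bounded fourth moment, uniformly in $y$. Hence $\bar\eta=o_P(1)$ and $\|\eta\|_\infty=O_P(n^{1/4})$. There is also a constant $C$ such that $\|\eta\|^2\le Cn$ w.h.p.

Fix $\gamma\in(0,1/2)$, put $\varepsilon=\gamma^2$, and consider
$$q_\pm:=\frac{(1-\varepsilon)\sqrt{2\ell/n}}{1+C\gamma^2}\,(\mathbf1\pm\gamma\eta).$$
W.h.p., $\|q_\pm\|\le(1-\varepsilon)\sqrt{2\ell}$. Since $n\gg(\ln N)^2$, we also have $\|q_\pm\|_\infty=O_P(\sqrt\ell\,n^{-1/4})=o_P(1)$. Thus (12) gives $q_\pm'z^*\le V(A_2)$, and (13) yields
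$$1+\gamma|\eta'z^*|\le\frac{1+\gamma^2}{1-\gamma^2}\,(1+C\gamma^2).$$
So $|\eta'z^*|=O(\gamma)$ w.h.p., and $\gamma$ is arbitrary. ∎

We turn to the hider's value. For $y\in\mathcal S_N$, (4) reads
$$y'\tilde a=(y-\boldsymbol\rho/N)'U+\tau\xi/\sqrt N.$$
The coefficient vectors of $(U,\xi)$ generate the closed convex cone
$$K_N:=\big\{(x-\bar x\boldsymbol\rho,\ \tau\sqrt N\,\bar x):x\in\mathbb R_+^N\big\}\subset\mathbb R^{N+1}.$$
The *statistical dimension* of a closed convex cone $K$ is $\operatorname{sd}(K):=\mathbb E\|\Pi_KG\|^2$, where $G$ is a standard normal vector and $\Pi_K$ is the projection onto $K$.

We use the following consequence of [10, Theorem I]. Let $K\subset\mathbb R^D$ be a sequence of pointed closed convex cones with $\operatorname{sd}(K)/D\to\kappa>0$. Let $\Phi$ be a $k\times D$ matrix whose entries are independent and symmetric, with variance one and uniformly bounded fifth moments. For fixed $c>0$, as $D\to\infty$,
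$$\mathbb P(\ker\Phi\cap K\ne\{0\})\to\begin{cases}1,&k\le(\kappa-c)D,\\0,&k\ge(\kappa+c)D.\end{cases}\tag{14}$$

**Lemma V.3 (Statistical dimension)** *We have $\operatorname{sd}(K_N)/N\to\alpha_*/2$.*

*Proof:* Let $G=(Z_1,\dots,Z_{N+1})$ and let $(t,\lambda)$ solve (2). For $i\le N$, put
$$x_i:=(Z_i+t\rho_i-\lambda)_+,\qquad\psi_i:=(Z_i+t\rho_i-\lambda)_-.$$
The law of large numbers and (2) give $\bar x\to t$ and $\boldsymbol\rho'\psi/N\to\tau^2t$ in probability. Define
$$v:=(x-\bar x\boldsymbol\rho,\ \tau\sqrt N\,\bar x)\in K_N,\qquad v^\circ:=\Big(\lambda\mathbf1-\psi,\ -\frac{\boldsymbol\rho'\psi}{\tau\sqrt N}\Big).$$
Since $\boldsymbol\rho'\mathbf1=N$, the inner product of $v^\circ$ with the element of $K_N$ generated by any $\hat x\ge0$ is $-\psi'\hat x$. This is nonpositive, and it vanishes for $\hat x=x$. Thus $\Pi_{K_N}(v+v^\circ)=v$.

The two limits above give $\|v+v^\circ-G\|=o_P(\sqrt N)$. Since projection is nonexpansive,
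$$\frac{\|\Pi_{K_N}G\|^2}N=\frac{v'G}N+o_P(1)\to\mathbb E\big[Z(Z+t\rho-\lambda)_+\big]=\frac{\alpha_*}2.$$
The last equality is Gaussian integration by parts. The expectations converge because $\|G\|^2/N$ is uniformly integrable. ∎

**Lemma V.4 (Value of the model)** *Let $\tilde A$ have $n$ independent columns (4), where $n/N\to\alpha\in(0,\infty)$ and $\alpha\ne\alpha_*$. Then $V(\tilde A)$ has the sign of $\alpha_*-\alpha$ w.h.p., and $1/|V(\tilde A)|=O_P(\sqrt N)$.*

*Proof:* Let $P_k$ be the probability that $k$ independent hyperplanes $\{y:y'\tilde a_j=0\}$ have a common point in the relative interior of $\mathcal S_N$. The columns have a density. Almost surely, these hyperplanes and the facets of the simplex are therefore in general position, so using the closed simplex gives the same probability. By (14) and Lemma V.3, for fixed $c>0$,
$$P_k\to1\ \text{ if }k\le(\alpha_*/2-c)N,\qquad P_k\to0\ \text{ if }k\ge(\alpha_*/2+c)N.\tag{15}$$

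We also need the classical cell count. Hyperplanes in general position divide a relatively open convex set into as many cells as there are subfamilies whose intersection meets the set, counting the empty subfamily. This follows by induction, because a new hyperplane adds one cell for each cell induced on it.

To obtain a margin as well as a sign, we bias $\xi$ slightly. For $\varepsilon\in(0,1)$, let $T_\pm$ be the increasing map that carries the standard normal density $\varphi(u)$ to $(1\pm\varepsilon\operatorname{sign}u)\varphi(u)$. Then $T_-(u)<u<T_+(u)$ for every $u$. Replacing each $\xi_j$ by $T_\pm(\xi_j)$ gives regular matrices $\tilde A^\pm$.

By the symmetry of $U_j$, the pair $(U_j,T_\pm(\xi_j))$ is distributed as $(U_j,|\xi_j|)$ times an independent sign. With probability $\varepsilon$ this sign is *forced* to be $\pm1$, and otherwise it is *fair*. The unsigned hyperplanes keep their original distribution.

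Suppose $\alpha<\alpha_*$, and choose $\varepsilon$ with $(1+\varepsilon)\alpha<\alpha_*$. Intersect the open simplex with the hyperplanes of the $f$ forced columns. If all fair columns give positive payoffs at some point of this set, then $V(\tilde A^-)\ge0$. Given the hyperplanes and the forced indices, the probability of such a point is $2^{-(n-f)}$ times the number of cells cut out of the set by the fair hyperplanes. The cell count and (15) give
$$\mathbb P\big(V(\tilde A^-)\ge0\big)\ge\mathbb EP_{f+\operatorname{Bin}(n-f,1/2)}=\mathbb EP_{\operatorname{Bin}(n,(1+\varepsilon)/2)}\to1.$$

Suppose instead $\alpha>\alpha_*$, and choose $\varepsilon$ with $(1-\varepsilon)\alpha>\alpha_*$. Ignoring the forced columns and counting cells in the whole open simplex gives
$$\mathbb P\big(V(\tilde A^+)>0\big)\le\mathbb EP_{\operatorname{Bin}(n,(1-\varepsilon)/2)}\to0.$$

It remains to bound the effect of the bias from below. Let $z$ be a security policy of the seeker for $\tilde A$, and put $\Delta_j:=\xi_j-T_-(\xi_j)>0$. Then
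$$V(\tilde A)-V(\tilde A^-)\ge\frac\tau{\sqrt N}\sum_jz_j\Delta_j.$$
By Lemma V.1, the event $\|z\|\le C/\sqrt n$ has limiting probability as close to one as desired, for a suitable $C$. Choose $c>0$ with $\mathbb P(\Delta_1<c)<1/(8C^2)$. W.h.p., at most $n/(4C^2)$ indices have $\Delta_j<c$. On both events, these indices carry at most half the mass of $z$, by the Cauchy–Schwarz inequality. The difference of values is then at least $\tau c/(2\sqrt N)$.

The same argument, with a security policy for $\tilde A^+$, bounds $V(\tilde A^+)-V(\tilde A)$ from below. Combining these bounds with the two sign estimates proves the lemma. ∎

*Proof of Proposition III.3:* By passing to subsequences, we may assume that $n_1/N\to\alpha\in[0,\infty]$, with $\alpha\ne\alpha_*$. If $\alpha=0$, the claim follows from Lemma V.2.

Let $0<\alpha<\infty$, and couple $A_1$ with $\tilde A$ as in Lemma IV.1. If $\tilde z$ is a security policy of the seeker for $\tilde A$, Lemmas IV.1 and V.1 give
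$$V(A_1)-V(\tilde A)\le y^{*\prime}(A_1-\tilde A)\tilde z\le\|y^*\|\,\|A_1-\tilde A\|\,\|\tilde z\|=o_P(N^{-1/2}).$$
The same bound holds with the matrices exchanged. The conclusions of Lemma V.4 therefore hold for $A_1$. Since $\|y^*\|=O_P(N^{-1/2})$, the claim follows.

If $\alpha=\infty$, consider the first $2N$ columns. Since $\alpha_*<2$ and adding columns cannot increase the value, $V(A_1)<0$ w.h.p. and $1/|V(A_1)|=O_P(\sqrt N)$. Apply statement 1 of Lemma V.1 to these columns. For every $\omega\to\infty$, w.h.p. either $\|y^*\|\le\omega/\sqrt N$ or $\|y^*\|\le5|V(A_1)|$. The claim follows again. ∎

**Remark V.5 (Individual routes remain dangerous)** Suppose $n_1\asymp N$. By Lemma V.1, $\|y^*\|$ and $|V(A_1)|$ are $O_P(N^{-1/2})$. Apply statement 2 of Lemma IV.1 to $N$ fresh columns. By exchangeability, a single fresh column satisfies
$$\sqrt N\,y^{*\prime}a=X+\tau\xi+o_P(1),$$
where, given $A_1$, the variable $X$ is symmetric and independent of $\xi$. The conditional probability that a fresh route violates $V(A_1)$ is thus bounded away from zero in probability. When $n_2\to\infty$, the seeker's sample contains a violating route w.h.p. The security in Theorem III.1 comes from the way her saddle-point policy mixes her routes.

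## VI. ACCURACY OF THE SAMPLED VALUE

A secure sampled value need not be close to the value of the full game. In this section, values are measured in units of distance.

**Proposition VI.1 (Cost of accuracy)** *Let $p_0$ be fixed and $p_1,\dots,p_N$ be independent and uniform in the unit square. Choose any $n$ routes independently of the points. With probability at least $1-4^{-N}$, the value of the resulting subgame is at least $Nn^{-1/(2N)}/19$.*

The full game has value $O(\sqrt N)$, since some route has total length of that order [18]. Reaching a constant multiple of the true value with nonvanishing probability therefore requires $n\ge N!/e^{O(N)}$.

*Proof:* Against the uniform hider, a fixed route costs $\sum_rw_r\|p_{\pi(r)}-p_{\pi(r-1)}\|$, where $w_r=(N-r+1)/N$. Its $N$ displacement vectors have joint density at most one. The probability that the cost is at most $v$ is therefore bounded by the volume
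$$\frac{(2\pi)^Nv^{2N}}{(2N)!\prod_rw_r^2}\le\left(\frac{\pi e^4v^2}{2N^2}\right)^N.$$
Here we used $\prod_rw_r\ge e^{-N}$ and $(2N)!\ge(2N/e)^{2N}$. For $v=Nn^{-1/(2N)}/19$, the bound is at most $4^{-N}/n$. A union bound over the routes completes the proof. ∎

## VII. CONCLUSIONS AND FUTURE DIRECTIONS

Under Assumptions II.1 and II.2, and for $(\ln N)^2\ll n_2\ll N$, the hider needs exactly $(\alpha_*+o(1))N$ sampled routes to be secure. With fewer, his subgame promises more than the average search distance, and he is surprised with probability tending to one. With more, it promises less than that average, and the seeker's mixed policy respects the promise.

The threshold is asymptotic, and we have not proved a rate of convergence. It does not cover bounded $n_2$, or $n_2$ comparable to $N$, so it makes no numerical prediction for the experiment with $N=\bar n_2=10$ in [1]. Determining the threshold when $n_2/N$ has a positive limit is a natural next problem.
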